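# The Second-Order Term in the Loss Bound of On-line PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n$-dimensional instances of norm at most one, the on-line PCA algorithm of Warmuth and Kuzmin has expected loss at most $(\eta L^*+m\ln\frac nm)/(1-e^{-\eta})$. Here $L^*$ is the loss of the best $k$-dimensional subspace, $m=n-k$, and $\eta>0$ is the learning rate. We give an algorithm whose additive term is strictly smaller for all $\eta,n,k$. For fixed $\eta$, $n\ge2k$ and $k\to\infty$, we show that the best possible replacement for $m\ln\frac nm$ is $m\ln\frac nm-(\theta(\eta)+o(1))\ln k$, with $\theta$ explicit. A second algorithm is told a bound $B$ on $L^*$. For all fixed $n,k$ it lowers the leading constant of the regret bound as $B\to\infty$, and for $k=1$ its constant is optimal.

## 1 Introduction

An on-line PCA algorithm commits in trial $t$ to a random projection matrix $P^t$ of rank $k$. It then sees an instance $x^t\in\mathbb R^n$ with $\|x^t\|\le1$ and pays $\|x^t-P^tx^t\|^2$. Let $L$ be its total expected loss and $L^*$ the loss of the best fixed projection of rank $k$. Put $m=n-k$ and $\beta=1-e^{-\eta}$. With the uniform start, the main theorem of Warmuth and Kuzmin [WK06, Theorem 5] gives
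$$L\le\frac{\eta L^*+D}{\beta}\tag{1}$$
for $D=m\ln\frac nm$. When $L^*\le B$, tuning $\eta$ yields regret at most $\sqrt{2DB}+D$. Nie, Kotłowski and Warmuth [NKW16] showed that this has the optimal order. We know of no smaller worst-case bound in terms of $n$, $k$ and $L^*$.

We ask for the infimum $D^*(\eta,n,k)$ of the values $D$ for which some algorithm guarantees (1). Define
$$p=\eta\beta,\qquad q=\frac\eta\beta-1-\ln\frac\eta\beta,\qquad \theta(\eta)=\frac{(1-e^{-p})(1-e^{-q})}{2q\,(1-e^{-p-q})}.\tag{2}$$
For example, $\theta(1)\approx0.42$, and $\theta(\eta)\to\frac49$ as $\eta\to0$. Theorem 1 shows that $D^*<m\ln\frac nm$ always. Together with the lower bound of Theorem 3 it gives, for each fixed $\eta>0$,
$$D^*(\eta,n,k)=m\ln\frac nm-(\theta(\eta)+o(1))\ln k\qquad(k\to\infty,\text{ uniformly in }n\ge2k).$$

The saving comes from a nonnegative term that [WK06] discards when the weights are capped. This term can be almost zero in a given trial. We therefore add to the entropy a forecast of its future total.

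For large $k$ the saving is of second order, and necessarily so. For small $k$ the leading term changes substantially. Theorem 2 gives regret $\sqrt{2D_{n,k}B}+O_n(B^{1/4})$ for a known budget $B$, with an explicit $D_{n,k}<m\ln\frac nm$. For $k=1$ the leading term is $\sqrt{(1-1/n)B}$, where the earlier one tends to $\sqrt{2B}$ for large $n$. Theorem 4 shows that the new constant is optimal.

## 2 The On-line PCA Setting

Throughout, $1\le k<n$, instances have norm at most one, and algorithms are not told the number of trials. Let
$$\mathcal F=\{W:\ 0\preceq W\preceq I,\ \operatorname{tr}W=m\}.$$
By [WK06], every $Z\in\mathcal F$ can be decomposed into a mixture of at most $n$ projections of rank $m$. To *predict with $Z$* means to draw $I-P^t$ from this mixture. The expected loss on $x$ is then $x^\top Zx$.

The Bregman remainder of a function $G$ is $D_G(A,B)=G(A)-G(B)-\operatorname{tr}(\nabla G(B)(A-B))$. We write $D_\psi$ when $G=\operatorname{tr}\psi$ for a scalar function $\psi$. Expanding in eigenpairs $(\alpha_i,a_i)$ of $A$ and $(\omega_j,b_j)$ of $B$ gives
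$$D_\psi(A,B)=\sum_{i,j}\big(a_i^\top(A-B)b_j\big)^2\,\psi[\alpha_i,\omega_j,\omega_j],\tag{3}$$
where brackets denote divided differences.

For $\psi(w)=w\ln w$ the remainder is the quantum relative entropy $\Delta(A,B)=\operatorname{tr}(A\ln A-A\ln B-A+B)$. We write $d$ for its scalar and vector versions. If both spectra lie in $[0,1]$ and are sorted in the same order, then
$$\Delta(A,B)\ge\tfrac12\|A-B\|_F^2,\qquad \Delta(A,B)\ge\sum_id(\alpha_i,\omega_i)\ge\sum_i(\sqrt{\alpha_i}-\sqrt{\omega_i})^2.\tag{4}$$
The first inequality follows from (3), and the second is in the proof of [WK06, Theorem 4].

## 3 Correcting the Weights of the Experts

We begin with diagonal parameters, that is, vectors $w\in[0,1]^n$ with sum $m$. Fix $\eta>0$ and $\varepsilon\in(0,\frac12)$. In Sections 3 and 4, the constants $C$ and those in $O(\cdot)$ depend only on $\eta$ and $\varepsilon$. A large constant $K\ge1$ is chosen last.

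When expert $i$ incurs a unit of loss, the update of [WK06] takes $\beta w_i$ from it and spreads this amount over the uncapped experts. If their total weight is $M$, the spreading costs about $\beta^2w_i^2/(2M)$ in relative entropy. This is the discarded term.

To forecast it, we model one weight by the Markov process $\xi$ with generator
$$\mathcal L\psi(w)=\beta^{-2}\big(\psi(e^{-\eta}w)-\psi(w)+\beta w\psi'(w)\big).$$
Thus $\ln\xi$ rises at speed $1/\beta$ and jumps by $-\eta$ at rate $\beta^{-2}$. Let $\sigma$ be the first time at which $\xi=1$. Let $U$ be independent of $\xi$, with a smooth density compactly supported in $(0,\varepsilon)$. For $\xi_0=w\in[0,1]$ and $s\ge0$, put
$$f_s(w)=\mathbb E[\xi_{s+U};\ \sigma>s+U],\qquad g_s(w)=\mathbb E[\xi_{s+U}^2;\ \sigma>s+U].$$

**Lemma 1.**

(a) *The functions $f,g$ are smooth on $[0,\infty)\times[0,1]$ and solve $\partial_s=\mathcal L$. For $s$ in a bounded interval, $f_s(w)$ lies between two positive multiples of $w(1-w)$, and $\mathcal Lf_s,\mathcal Lg_s=O(w^2(1-w))$.*

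(b) *$0\le g_s\le f_s$, $\ \partial_sf_s\le0$, and $\partial_s(f_s-g_s)=-g_s$.*

(c) *$f_0(w)/w$ is nonincreasing and at most one, and $g_0(w)\le e^\varepsilon wf_0(w)$.*

(d) *$f_{s+p}\ge e^{-q-2p/s}f_s$ for $s>0$.*

*Proof.* The processes $\xi_s$ and $e^{-s}\xi_s^2$ are martingales. Changing measure by them gives laws $\mathbb P_1,\mathbb P_2$ in which the jump rate is multiplied by $e^{-\eta}$ and $e^{-2\eta}$. Hence
$$f_s(w)=w\,\mathbb P_1(\sigma>s+U),\qquad g_s(w)=w^2\,\mathbb E_2[e^{s+U};\ \sigma>s+U].$$
A higher start or fewer jumps can only shorten $\sigma$, which proves (c).

Write $w=e^{-\eta y}$. Then $\sigma=p(y+J)$, where $J$ counts the jumps before $\sigma$. The ballot theorem [Tak67] gives
$$\mathbb P_1(J=j)=\frac y{y+j}\,e^{-b(y+j)}\frac{(b(y+j))^j}{j!},\qquad b=\frac{\eta e^{-\eta}}\beta<1.$$
The same formula holds for $\mathbb P_2$ with $be^{-\eta}$ in place of $b$.

For bounded $s$, the event $\sigma\le s+U$ involves finitely many $j$, and none when $y$ is large. This proves smoothness. The equation $\partial_s=\mathcal L$ is the backward equation. Since $f_s(1)=g_s(1)=0$, both $\mathcal Lf_s$ and $\mathcal Lg_s$ vanish at $1$. Also $\mathcal L\psi=O(w^2)$ for smooth $\psi$. With probability at least a constant times $\min(y,1)$, the process jumps before reaching $1$ and then quickly jumps often enough to survive until time $s+\varepsilon$. This completes (a).

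The inequalities in (b) follow from $\xi\le1$ before $\sigma$ and from the formula for $f_s$. The identity is Dynkin's formula for $w-w^2$, which vanishes at $1$ and has $\mathcal L(w-w^2)=-w^2$.

For (d), note that $be^{1-b}=e^{-q}$. Using $1-1/z\le\ln z\le z-1$,
$$\frac{\mathbb P_1(J=j+1)}{\mathbb P_1(J=j)}=be^{-b}\,\frac{y+j+1}{j+1}\Big(1+\frac1{y+j}\Big)^{(j+1)-2}\ge e^{-q-2/(y+j)}.$$
Sum over those $j$ with $p(y+j)>s+U$. ∎

For a weight vector $w$, define
$$M_s=K+\sum_if_s(w_i),\qquad Q_s=\sum_ig_s(w_i),\qquad \rho_s=\frac{Q_s}{M_s},\qquad V=\sum_iw_i(1-w_i).$$
Put $\bar q=q+\varepsilon$ and $\kappa=1/(e^{p+\bar q}-1)$. Let $\bar\theta$ be given by (2) with $\bar q$ in place of $q$. Fix a multiple $s_1\ge2p/\varepsilon$ of $p$ so large that $\sum_{j=1}^{s_1/p}e^{-jp}\ge\kappa$. Our forecast is
$$\Psi(w)=\frac12\int_0^{s_1}\rho_s\,ds-\frac\kappa2\int_{s_1}^{s_1+p}\rho_s\,ds+\bar\theta\int_0^p\frac{e^{-r}}{1-e^{-p}}\ln\frac{M_{s_1+r}}K\,dr.$$

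By Lemma 1(a), there is a constant $c_0\in(0,1]$ such that
$$K+c_0V\le M_s\le C(K+V)\qquad(0\le s\le s_1+p).$$
The chain rule gives $\partial_i\Psi(w)=\psi_w'(w_i)$, where $\psi_w$ is an integral combination of the functions $f_s,g_s$. Its coefficients are the partial derivatives of the integrands with respect to $M_s,Q_s$, so they are $O(1/(K+V))$. Put $\gamma_w=\mathcal L\psi_w$. Then $|\gamma_w(v)|\le Cv^2(1-v)/K$.

**Lemma 2.** *$\Psi(w)\ge\bar\theta\ln(1+c_0V/K)$ and $\sum_i\gamma_w(w_i)\ge-\rho_0/2$.*

*Proof.* Primes denote derivatives in $s$. Lemma 1(b) gives $M'\le0$ and $Q'=Q+M'$. Hence $\rho'=\rho+(1-\rho)M'/M\le\rho$, and $\rho_{s-jp}\ge e^{-jp}\rho_s$. By the choice of $s_1$, the first two terms of $\Psi$ have a nonnegative sum. This proves the first claim.

Since $\partial_s=\mathcal L$, the sum $\sum_i\gamma_w(w_i)$ is the derivative of $\Psi$ under a common shift of all time indices. With $s=s_1$, it equals
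$$-\frac{\rho_0}2+\frac{\rho_s-e^{-p-\bar q}\rho_{s+p}}{2(1-e^{-p-\bar q})}-\frac{\bar\theta}{1-e^{-p}}\int\ln\frac{M_s}{M_{s+r}}\,\nu(dr).\tag{5}$$
Here $\nu$ is the law of the minimum of $p$ and a standard exponential variable. Integrating $Q'=Q+M'$ gives
$$Q_s-e^{-p}Q_{s+p}=\int(M_s-M_{s+r})\,\nu(dr).$$
By Lemma 1(d), $e^{-\bar q}\le M_{s+r}/M_s\le1$ for $r\in[0,p]$. Divide by $M_s$ and use the concavity of $1-e^{-z}$ on $[0,\bar q]$:
$$\rho_s-e^{-p-\bar q}\rho_{s+p}\ge\frac{1-e^{-\bar q}}{\bar q}\int\ln\frac{M_s}{M_{s+r}}\,\nu(dr).$$
So the last two terms of (5) have a nonnegative sum. ∎

The algorithm predicts with corrected weights. Put $\lambda=(1-\varepsilon)e^{-\varepsilon}$ and define
$$\Omega(r)=\int_0^r\Big(Ka+\sum_j\min\{aw_j,\,1-w_j\}\Big)da,\qquad h(\mu)=\max_{r\ge0}\,(r\mu-\Omega(r)),$$
$$z_w(v)=v+\lambda\beta\,\gamma_w(v)+\frac{1-\varepsilon}\beta\,h(\beta v).$$
The function $h\ge0$ measures the cost of spreading weight $\mu$ under the cap. Since $\Omega$ is $K$-strongly convex, $h'$ is $1/K$-Lipschitz.

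**Lemma 3.** *For $K$ large enough, $z_w(w_i)\ge0$ for all $i$, and $\sum_i\min\{1,z_w(w_i)\}\ge m$.*

*Proof.* The first claim follows from the bound on $\gamma_w$. Let $\mathcal I=\{i:z_w(w_i)<1\}$, and put
$$a_1=\sum_{i\in\mathcal I}w_i,\qquad a_2=\sum_{i\in\mathcal I}w_i^2,\qquad a_3=\sum_{i\notin\mathcal I}(1-w_i).$$
Then $\Omega(r)\le(K+a_1)r^2/2+a_3r$. Choosing $r=\beta w_i/(K+a_1)$ in $h(\beta w_i)$ gives
$$\frac1\beta\sum_{i\in\mathcal I}h(\beta w_i)\ge\frac{\beta a_2}{2(K+a_1)}-a_3.$$

Next,
$$\rho_0\le\frac{e^\varepsilon\sum_{\mathcal I}w_if_0(w_i)+Ca_3}{K+\sum_{\mathcal I}f_0(w_i)}\le\frac{e^\varepsilon a_2}{K+a_1}+\frac{Ca_3}K.$$
The second step uses Lemma 1(c). Replacing the masses $w_i$ by $f_0(w_i)$ can only lower their total and, by Chebyshev's sum inequality, the weighted mean of the $w_i$.

Lemma 2 gives $\sum_{\mathcal I}\gamma_w(w_i)\ge-\rho_0/2-Ca_3/K$. When we add these estimates, the terms in $a_2$ cancel, and
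$$\sum_i\min\{1,z_w(w_i)\}-m\ge(\varepsilon-C/K)\,a_3\ge0.\qquad∎$$

## 4 On-line PCA

We apply the preceding definitions to the eigenvalues of a matrix. Our regularizer is
$$R(W)=\operatorname{tr}(W\ln W)+\lambda\Psi(W)-\varepsilon c_0\ln(1+V(W)/K).$$
It vanishes on projections. Its last term supplies curvature that will absorb the errors caused by noncommutativity.

> **Algorithm 1: Corrected on-line PCA**
>
> Start with $W^1=\frac mnI$. In trial $t$:
> 1. Let $w$ be the vector of eigenvalues of $W^t$.
> 2. Replace each $w_i$ by $\min\{1,z_w(w_i)\}$, and scale the resulting matrix down to trace $m$. Call it $Z^t$.
> 3. Predict with $Z^t$ and receive $x^t$.
> 4. Set $W^{t+1}=\arg\min_{W\in\mathcal F}\ D_R(W,W^t)+\eta\,(x^t)^\top Wx^t$.

Lemma 3 ensures that $Z^t\in\mathcal F$ and $Z^t\preceq z_w(W^t)$. The matrices $W^t$ are positive definite, because the entropy has infinite slope at zero and the rest of $R$ is smooth.

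For the next three lemmas, fix $W,W'\in\mathcal F$ with $W\succ0$, and a unit vector $x$. Put $X=xx^\top$ and
$$u=x^\top Wx,\qquad v=\|(W-uI)x\|^2,\qquad \widehat W=\exp(\ln W-\eta X),\qquad \mu=m-\operatorname{tr}\widehat W.$$
The slack in the one-trial inequality of [WK06] is
$$S=\Delta(W',W)+\eta x^\top W'x-\beta u=\Delta(W',\widehat W)+(\mu-\beta u).$$
By interlacing, the sorted eigenvalues satisfy $\hat w_j\le w_j$, and the intervals $[\hat w_j,w_j]$ do not overlap. In particular $\mu\le1$.

We first show that a trial with little slack is close to a diagonal one.

**Lemma 4.** *$\mu\ge\beta u$, $\ v\le CS$, and $\|W'-W+\beta uX\|_F^2\le CS$.*

*Proof.* For $r\in[0,\eta]$ let $W_r=\exp(\ln W-rX)$, and define $u_r,v_r$ from $W_r$ as above. Work in an eigenbasis of $W_r$, with eigenvalues $\omega_i\le1$. The derivative $\dot W_r$ has entries $-\Lambda_{ij}x_ix_j$, where $\Lambda_{ij}=\int_0^1\omega_i^a\omega_j^{1-a}da$ lies between $\omega_i$ and $\omega_j$. The trapezoid rule on two subintervals gives
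$$\Lambda_{ij}\le\tfrac12(\omega_i+\omega_j)-\tfrac1{16}(\omega_i-\omega_j)^2.$$
Therefore
$$\dot u_r\ge-u_r+v_r/8,\qquad \|\dot W_r+u_rX\|_F^2=\sum_{i,j}x_i^2x_j^2(\Lambda_{ij}-u_r)^2\le2v_r.$$

The vector $(I-X)W_rx$ has norm $\sqrt{v_r}$, and its derivative has norm at most $\sqrt{2v_r}$. Gronwall's inequality gives $v/C\le v_r\le Cv$. Since $\mu=\int_0^\eta u_r\,dr$, integration yields
$$\mu\ge\beta u+v/C,\qquad\|\widehat W-W+\mu X\|_F\le C\sqrt v.$$
Finally, $\mu-\beta u\le\min(S,1)\le\sqrt S$, and $\|W'-\widehat W\|_F^2\le2S$ by (4). ∎

**Lemma 5.** *$x^\top h(\beta W)x\le(1+C/K)\,S$.*

*Proof.* For $a\in[0,1]$, $b\in(0,1]$ and $r\ge0$,
$$r(a-b)-d(a,b)\le\int_0^r\min\{b(e^y-1),\,1-b\}\,dy.$$
Indeed, the right side is the maximum of the left side over $a$, attained at $\min(be^r,1)$.

The function $b\mapsto\min\{cb,1-b\}$ has total decrease at most $c$. By interlacing,
$$\sum_j\min\{c\hat w_j,1-\hat w_j\}\le c+\sum_j\min\{cw_j,1-w_j\}\le\Omega'(c).$$
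Put $\tau=1+1/K$. For $r\le1/K$, (4) now gives
$$S\ge r\mu-\int_0^r\Omega'(e^y-1)\,dy\ge r\beta u-\Omega(\tau r)/\tau.$$
The maximizer in $h(\beta u)$ is at most $1/K$, so $h(\beta u)\le\tau S$. Since $h'$ is $1/K$-Lipschitz, $x^\top h(\beta W)x\le h(\beta u)+v/(2K)$. Now apply Lemma 4. ∎

**Lemma 6.** *For $K$ large enough, $D_R(W',W)\ge0$ and*
$$D_R(W',W)\ge\Delta(W',W)+\lambda\beta^2x^\top\gamma_w(W)x-CS/K.$$

*Proof.* Put $E=W'-W$, $N=K+V(W)$ and $N'=K+V(W')$. Let $\psi$ be any of the functions $f_s,g_s$ with $s\le s_1+p$. By the chain rule, $D_\Psi$ is the sum of $D_{\psi_w}$ and the remainders of the outer functions $Q/M$ and $\ln M$.

*Inner functions.* Put $u'=(1-\beta)u$. By Lemma 4, $(W-uI)x$ and $(W'-u'I)x$ have norm $O(\sqrt S)$. Hence $(W-uI)E$ and $(W'-u'I)E$ have Frobenius norm $O(\sqrt S)$. Also $\|E\|_F=\beta u+O(\sqrt S)$.

In (3), replace each divided difference by $\psi[u',u,u]$, at a cost of $O(|\alpha_i-u'|+|\omega_j-u|)$. By Cauchy–Schwarz,
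$$D_\psi(W',W)=\beta^2u^2\psi[u',u,u]+O(u\sqrt S+S).$$
Moreover $u^2\psi[u',u,u]=\mathcal L\psi(u)=x^\top(\mathcal L\psi)(W)x+O(v)$. Thus
$$D_{\psi_w}(W',W)=\beta^2x^\top\gamma_w(W)x+O\big((u\sqrt S+S)/N\big).\tag{6}$$

*Outer functions.* Let $J$ be the supremum over our functions $\psi$ of $|\operatorname{tr}\psi(W')-\operatorname{tr}\psi(W)|$. The remainder of $\ln M$ has absolute value at most $(M'-M)^2/(MM')$. That of $Q/M$ equals
$$\frac{Q(M'-M)^2}{M^2M'}-\frac{(Q'-Q)(M'-M)}{MM'},$$
where primes now denote values at $W'$. Both are $O(J^2/(NN'))$.

Since $\operatorname{tr}E=0$, we may bound $J$ using $\tilde\psi(a)=\psi(a)-\psi'(1)a$. This function has derivative $O(1-a)$, and so
$$|\tilde\psi(a)-\tilde\psi(b)|\le C\,|\sqrt a-\sqrt b|\,\sqrt{a(1-b)+b(1-a)}.$$
The expression under the last root equals $a(1-a)+b(1-b)+(a-b)^2$. Apply this to the sorted eigenvalues of $W'$ and $\widehat W$, and use (4), Cauchy–Schwarz and $V(\widehat W)\le N$. Passing from $\widehat W$ to $W$ changes $\operatorname{tr}\tilde\psi$ by $O(\mu)=O(u+\sqrt S)$. Therefore
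$$J^2\le C\big(S(N+N'+S)+u^2\big).$$
We also have the trivial bound $J\le C(N+N')$, which we use when $S>N+N'$. In both cases $J^2\le C(S(N+N')+u^2)$. So the outer remainders are
$$O\big(S/K+u^2/(KN)\big).\tag{7}$$

*The last term of $R$.* Since $D_V(W',W)=-\|E\|_F^2$ and $-\ln$ is convex, this term contributes at least
$$\varepsilon c_0\|E\|_F^2/N\ge(\varepsilon c_0\beta^2u^2/2-CS)/N.$$
Use $Cu\sqrt S\le\varepsilon c_0\beta^2u^2/4+O(S)$ in (6). For large $K$, this contribution absorbs all the errors in $u^2$ from (6) and (7). That proves the displayed inequality.

The same estimates hold with $x=0$, $u=0$, $\widehat W=W$ and $S=\Delta(W',W)$, where (4) replaces Lemma 4. They give $D_R(W',W)\ge(1-C/K)\Delta(W',W)\ge0$. ∎

**Theorem 1.** *For every $\eta>0$ and $0<\theta'<\theta(\eta)$ there are $\varepsilon$, $K$ and $A>0$, depending only on $\eta$ and $\theta'$, with the following property. For all $1\le k<n$ and all sequences of instances of norm at most one, Algorithm 1 satisfies*
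$$L\le\frac{\eta L^*+m\ln\frac nm-\theta'\ln\big(1+\frac{km}{An}\big)}{1-e^{-\eta}}.$$

*Proof.* Choose $\varepsilon$ with $\lambda\bar\theta-\varepsilon\ge\theta'$, and then choose $K$ large. For a unit vector $x$, Lemmas 6 and 5 give
$$D_R(W',W)+\eta x^\top W'x\ge\beta u+\lambda\beta^2x^\top\gamma_w(W)x+(1-C/K)S\ge\beta\,x^\top z_w(W)x.$$
Since $D_R\ge0$, the inequality between the outer expressions extends to $\|x\|\le1$ by scaling.

Let $W^*$ be the projection onto the complement of the best subspace. The optimality condition in step 4 gives, with $x=x^t$,
$$\eta x^\top W^*x+D_R(W^*,W^t)-D_R(W^*,W^{t+1})\ge D_R(W^{t+1},W^t)+\eta x^\top W^{t+1}x\ge\beta x^\top Z^tx.$$
Summing over the trials gives $\beta L\le\eta L^*+D_R(W^*,W^1)$.

The gradient of $R$ at $W^1$ is a multiple of $I$, and $R(W^*)=0$. So $D_R(W^*,W^1)=-R(W^1)$. By Lemma 2 and the inequality $c_0\ln(1+y)\le\ln(1+c_0y)$,
$$-R(W^1)\le m\ln\tfrac nm-(\lambda\bar\theta-\varepsilon)\ln\big(1+c_0V(W^1)/K\big).$$
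Since $V(W^1)=km/n$, we can take $A=K/c_0$. ∎

## 5 Large Loss Budgets

The constant $A$ depends on $\eta$, so the limit $B\to\infty$ with $n,k$ fixed needs its own argument. Here we shift the entropy. Let
$$\alpha=1/k^2,\qquad\varphi(w)=\alpha+(1-\alpha)w,\qquad r''=1/\varphi,\qquad r(0)=r(1)=0,$$
and put $D_{n,k}=-n\,r(m/n)$.

The function $r(w)-w\ln w$ is strictly concave and vanishes at $0$ and $1$. Hence $D_{n,k}<m\ln\frac nm$. We have $D_{n,1}=\frac12(1-\frac1n)$, and convexity of $r$ gives $D_{n,k}\le k\int_0^1w/\varphi(w)\,dw$. For $k=1,2,3$ this bound is at most $0.5$, $1.44$ and $2.45$, whereas $m\ln\frac nm\to k$ as $n\to\infty$.

> **Algorithm 2: Shifted entropy**
>
> In trial $t$, predict with the minimizer over $\mathcal F$ of $\operatorname{tr}(WC^{t-1})+\operatorname{tr}r(W)/\eta$, where $C^{t}=\sum_{s\le t}x^s(x^s)^\top$.

**Theorem 2.** *Let $B\ge1$ and $\eta=\sqrt{2D_{n,k}/B}$. On every sequence of instances of norm at most one with $L^*\le B$, Algorithm 2 satisfies*
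$$L-L^*\le\sqrt{2D_{n,k}B}+O_n(B^{1/4}).$$

*Proof.* Let there be $T$ trials. Interpolate $C^t$ linearly in $t$, so that $\dot C=X=xx^\top$ for the current instance $x$. Within a trial the eigenpairs of $C$ can be chosen analytic in $t$ (Rellich's theorem, [Kat95]). In this eigenbasis the eigenvalues satisfy $\dot\lambda_i=x_i^2$.

The minimizer at time $t$ is $W=\omega(Y)$, where $Y=\eta(C-\tau I)$ has eigenvalues $y_i$. The continuous function $\omega$ equals $1$ on $(-\infty,0]$, solves $\omega'=-\varphi(\omega)$ until it reaches zero at a point $y_0$, and then stays zero. We take the smallest $\tau$ with $\operatorname{tr}W=m$. Monotonicity in $C$ gives $0\le\dot\tau\le1$. Also $\tau\ge-y_0/\eta$, and $\tau$ is at most the $(k+1)$st largest eigenvalue of $C$, so $\tau\le L^*$.

The minimum value starts at $-D_{n,k}/\eta$, ends at or below $L^*$, and has derivative $x^\top Wx$. Therefore
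$$L\le L^*+\frac{D_{n,k}}\eta+\int_0^T(\lceil t\rceil-t)\,(-x^\top\dot Wx)\,dt.\tag{8}$$

*The derivative.* If $(y_i,v_i)$ and $(\tilde y_j,\tilde v_j)$ are eigenpairs of $Y$ and $\tilde Y$, then
$$v_i^\top(\omega(\tilde Y)-\omega(Y))\tilde v_j=\omega[y_i,\tilde y_j]\;v_i^\top(\tilde Y-Y)\tilde v_j,$$
where we set the quotient to zero for equal arguments. Let $\tilde Y\to Y$ along the path, and pass to a subsequence. For almost all $t$ we get $\dot W_{ij}=-\eta\kappa_{ij}(X-\dot\tau I)_{ij}$, where $\kappa_{ij}\ge0$ is a limit of difference quotients of $-\omega$.

On $[0,y_0]$ the slope $-\omega'(y)=e^{-(1-\alpha)y}$ is convex. So $\kappa_{ij}\le(\varphi_i+\varphi_j)/2$, where $\varphi_i=\varphi(\omega(y_i))$. Since $\operatorname{tr}\dot W=0$,
$$-x^\top\dot Wx=\eta\min_c\sum_{i,j}\kappa_{ij}(X-cI)_{ij}^2.\tag{9}$$

*A window.* Put $J=2y_0+B^{1/4}$ and $\zeta=\sum_{y_i\le J+1}x_i^2$. In trial $t$, let $N$ be the number of eigenvalues of $C^T$ that are at least $\tau(t-1)-(J+1)/\eta$. Then $N\ge k+1$, and $N$ is nonincreasing in $t$. Throughout the trial, all but the $N$ largest $y_i$ are below $-J-1$. The $N$ largest therefore have $\sum\varphi_i=\Phi:=N-k+1/k$.

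Let $s=\sum_{|y_i|\le J}x_i^2\le1$, and take $c=s/N$ in (9). The pairs with both eigenvalues in $[-J,J]$ contribute at most
$$\sum_{|y_i|\le J}\varphi_i(sx_i^2-2cx_i^2+c^2)\le\sum_{|y_i|\le J}x_i^2\Big(\big(1-\tfrac2N\big)\varphi_i+\frac\Phi{N^2}\Big).$$
Every other pair has $\kappa_{ij}\le2/J$, and has $\kappa_{ij}=0$ if $i=j$ or if both eigenvalues exceed $J$. These pairs contribute at most $4\zeta/J$.

Let $\chi$ be the trapezoid function that is $1$ on $[-J,J]$ and $0$ outside $[-J-1,J+1]$. Put
$$b(y)=\chi(y)\Big(\big(1-\tfrac2N\big)\varphi(\omega(y))+\frac\Phi{N^2}\Big),\qquad G=x^\top b(Y)x.$$
Then (9) is at most $\eta(G+4\zeta/J)$. The function $b$ is $O(1)$-Lipschitz and vanishes above $J+1$. The same derivative formula, applied to $b$, gives $\dot G=O(\eta\zeta)$ within each trial. Hence the integral in (8) is at most
$$\frac\eta2\int G\,dt+O(\eta^2+\eta/J)\int\zeta\,dt.\tag{10}$$

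*Summation.* We have $G=\sum_ib(y_i)(\dot\tau+\dot y_i/\eta)$. Moreover
$$\sum_ib(y_i)\le(1-1/N)\,\Phi\le N-k,$$
where the last step is equivalent to $(k-1)(N-k-1)\ge0$. On each of the at most $n$ stretches where $N$ is constant, $\int b(y_i)\dot y_i\,dt=O(J)$.

An eigenvalue $\lambda$ of $C^T$ is counted in $N$ only while $\tau\le\lambda+(J+1)/\eta+1$. The $m$ smallest eigenvalues of $C^T$ sum to $L^*$. Therefore
$$\int G\,dt\le\int(N-k)\,d\tau+O_n(J/\eta)\le L^*+O_n(J/\eta).$$
Finally, $\lambda_i$ contributes to $\zeta$ only while $\lambda_i\le L^*+(J+1)/\eta$. So $\int\zeta\,dt=O_n(L^*+J/\eta)$. Thus (10) is at most $\eta B/2+O_n(B^{1/4})$, and the theorem follows from (8). ∎

## 6 Lower Bounds

We now show that $\theta(\eta)$ cannot be increased, even when all instances are standard basis vectors.

**Theorem 3.** *For every $\eta>0$ and $\theta'>\theta(\eta)$ there is a constant $A$ such that, for all $1\le k<n$,*
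$$D^*(\eta,n,k)\ge m\ln\tfrac nm-\theta'\ln k-A.$$

*Proof.* Fix a small $\delta>0$. Constants in $O(\cdot)$ depend only on $\eta$, and those in $O_\delta(\cdot)$ also on $\delta$.

*The adversary.* The adversary simulates the capped update of [WK06], starting from $w_j=m/n$. Call $j$ *open* if $w_j<1$. The open weights sum to an integer $M\ge1$, and there are $N=M+k$ of them. In each trial the adversary draws an open $i$ uniformly and presents $e_i$. It forms $\hat w$ by multiplying $w_i$ by $e^{-\eta}$. It then sets $w'_j=\min(1,e^s\hat w_j)$, where $s\in(0,\eta]$ restores the sum $m$. It stops when $M=1$ and some open weight is at least $1-\delta$.

Any algorithm has conditional expected loss at least $M/N=\mathbb E\,w_i$ in a trial. Let $u$ be the final weight vector, and put $S=d(w',\hat w)$. The vectors $u$ and $w'$ agree on the closed coordinates of $w'$, and $\ln(w'_j/\hat w_j)=s$ on the others. It follows that
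$$d(u,w)-d(u,w')=\beta w_i-\eta u_i+S.$$
Summed over the trials, the terms $u_i$ total at least $L^*$. By the stopping rule, $-\sum_ju_j\ln u_j\le\delta\ln k+\ln2$. The run has finite expected length, as we check below, so
$$\mathbb E[\beta L-\eta L^*]\ge m\ln\tfrac nm-\delta\ln k-\ln2-\mathbb E\sum_tS_t.\tag{11}$$

*Rounds.* Let $\pi_j=w_j/M$ for open $j$, and $\zeta=\max_j\pi_j$. In every trial,
$$S\le s\beta w_i\le s,\qquad s\ge-\ln(1-\beta\pi_i),\qquad s=O(\zeta'),\tag{12}$$
where primes denote values after the trial. The first bound uses $d(a,b)\le(a-b)\ln(a/b)$. The second is an equality unless a weight is capped. The third holds because $i$ stays open and $M'(1-e^{-s})\le\beta w_i\le\beta e^\eta w_i'$.

Start a clock at $\ln(m/n)$ and advance it by $s$ in each trial. A *round* ends when the clock reaches or passes the next multiple of $\eta$. The logarithm of an open weight differs from the clock by a multiple of $\eta$. So coordinates close only in the last trial of a round.

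By (12), a round contributes at most $2\eta$ to $\sum S_t$. Also, every round after the first starts with open weights at most $e^{-\eta+O(\zeta)}$. Since $\zeta\le1/M$ and $\sum_j(1-w_j)=k$, this implies $N=O(k)$ from the second round on. Call such a round *good* if it starts with $\zeta\le\delta$, and *bad* otherwise.

*Bad rounds.* A bad round starts with $M<1/\delta$ and some open $w_j>\delta$. Unless an attempt is in progress, begin one with this $j$. The attempt fails when $j$ is drawn. It succeeds if, before that, $M$ drops or the run stops.

During an attempt the clock advances by at most $\ln(1/\delta)+\eta$, and the other open weights total at least $\delta M$. By (12),
$$\exp\big(\text{clock advance}/(\beta\delta)\big)\cdot\mathbf 1\{j\text{ not yet drawn}\}$$
is a submartingale bounded by $O_\delta(1)$. So each attempt succeeds with probability at least a positive constant depending on $\eta,\delta$. There are at most $1/\delta$ successes. Hence the expected number of bad rounds is $O_\delta(1)$.

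*Moments in a good round.* Throughout a good round, $\pi_j=O(\delta)$. Let a superscript $\circ$ denote values at the end of the round when the last trial is normalized without the cap. This uncapped round ends in the same trial, and its clock advances by $\eta+O(\delta)$.

For $a\in(0,2]$ put $Y_a=\sum w_j^a$, summed over the coordinates that are open in this round. Let $\beta_a=1-e^{-\eta a}$ and $\nu_i=w_i^a/Y_a$. For $|c|\le1$, an uncapped trial multiplies $Y_a\exp((\beta_a/\beta-a+c)\cdot\text{clock})$ by
$$(1-\beta_a\nu_i)\,e^{(\beta_a/\beta+c)s}=1-\beta_a\nu_i+(\beta_a+c\beta)\pi_i+O(\delta(\pi_i+\nu_i)).$$
The mean of this factor is $1+(c\beta+O(\delta))/N$. Suitable choices $c=\pm O(\delta)$ give a submartingale and a supermartingale. By optional stopping,
$$\mathbb E\,Y_a^\circ=(1+O(\delta))\,e^{\eta(a-\beta_a/\beta)}\,Y_a.\tag{13}$$
The exponent equals $p$ for $a=2$. It equals $-q$ for $a=a_0:=\ln(\eta/\beta)/\eta\in(0,1)$.

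*The number of good rounds.* Call this number $\mathcal N$. From now on, primes denote values after a round. The sum of $\zeta'$ over all rounds has expectation at most $\delta\,\mathbb E\mathcal N+O_\delta(1)$.

The quantity $\ln Y_{a_0}$ is nonnegative, and it is at most $\ln k+O(1)$ when the second round starts. A bad round raises it by at most $2\eta$. By (12), (13) and Jensen's inequality, a good round lowers it in expectation by at least $q-O(\delta+\mathbb E\zeta')$. Applying this first to a truncated run and then passing to the limit gives
$$\mathbb E\mathcal N\le(1+O(\delta))\frac{\ln k}q+O_\delta(1).\tag{14}$$
Each trial advances the clock by at least $\beta/n$ in expectation, so the run has finite expected length.

*The cost of a good round.* Put $Q=Y_2$. In an uncapped trial,
$$S=M(s-\beta\pi_i)=(1+O(\delta))\frac{\beta^2w_i^2}{2M}.$$
The expected increase of $Q$ is $(1+O(\delta))\beta^2Q/N$, because $2\beta-\beta_2=\beta^2$. So $\mathbb E S$ is $(1+O(\delta))/(2M)$ times this increase. Let $\rho=Q/M$ at the start of the round. By (13), and by (12) for the last trial, the round contributes in expectation at most
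$$\tfrac12(e^p-1)\rho+O(\delta+\mathbb E\zeta')\tag{15}$$
to $\sum S_t$.

We charge this to $V=\sum_jw_j(1-w_j)=M(1-\rho)$. Capping moves the weights by at most $2\beta w_i=O(\delta M)$ in $\ell_1$ norm. So (13) gives $\mathbb EV'\le M(1-e^p\rho+O(\delta))$. Put $\ell=\ln(V+\delta)-\mathbb E\ln(V'+\delta)$. By Jensen's inequality,
$$e^{-\ell}(1-\rho)\le1-e^p\rho+O(\delta).$$
Since $\rho\le e^{-\eta+O(\delta)}$, we get $\ell\ge-O(\delta)$, and then
$$\tfrac12(e^p-1)\rho\le F(\ell)+O(\delta),\qquad F(\ell)=\frac{(e^p-1)(1-e^{-\ell})}{2(e^p-e^{-\ell})}.$$

The function $F$ is increasing and concave on $(-p,\infty)$, with $F(0)=0$. So $F(\ell)\le F'(q)\ell+(F(q)-qF'(q))$, and both coefficients are nonnegative.

Always $V\le k$, and $V<1/\delta$ throughout a bad round. Hence the values $\ell$ of the good rounds have expected sum at most $\ln k+O_\delta(1)$. With (14) and (15) this gives
$$\mathbb E\sum_tS_t\le\Big(\frac{F(q)}q+O(\delta)\Big)\ln k+O_\delta(1).$$
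Since $F(q)/q=\theta(\eta)$, we substitute in (11) and take $\delta$ small. The random sequence does not depend on the algorithm, and some realization attains at least the mean. ∎

Theorems 1 and 3 give the formula for $D^*$ in the introduction, because $km/n\ge k/2$ when $n\ge2k$. Our last bound matches the leading term of Theorem 2 for $k=1$.

**Theorem 4.** *For $k=1$, every algorithm has expected regret at least $\sqrt{(1-1/n)B}-n$ on some sequence of unit vectors with $L^*\le B$.*

*Proof.* Put $\gamma=\sqrt{B/(1-1/n)}-n$. We may assume $\gamma>0$. The adversary keeps a subspace of dimension $N$, initially $\mathbb R^n$, and a positive definite operator $H$ on it, initially $\frac\gamma nI$.

While $N\ge2$, it presents $x=N^{-1/2}\sum_i\pm v_i$, where the $v_i$ form an orthonormal eigenbasis of $H$ and the signs are independent and fair. It adds $xx^\top-I/N$ to $H$. It then removes from the subspace all eigendirections with nonpositive eigenvalue. These eigenvalues exceed $-\frac12$.

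The addition preserves $\operatorname{tr}H$. Since $x^\top Hx=\operatorname{tr}H/N$, it raises $\|H\|_F^2$ by exactly $1-1/N$. Each removal raises the trace by at most $\frac12$ and lowers $\|H\|_F^2$ by at most $\frac14$. As $\|H\|_F\le\operatorname{tr}H$ between trials, the run ends. It leaves one direction $v$, with eigenvalue $a\in[\gamma,\gamma+n/2]$. The sum $\ell=\sum_t(1-1/N_t)$ satisfies
$$\ell\le a^2-\gamma^2/n+n/4\le(1-1/n)(\gamma+n)^2=B.$$

Every algorithm has expected loss at least $\mathbb E\ell$. The vector $v$ lies in all the subspaces, so $a=\gamma/n+\sum_t((v^\top x^t)^2-1/N_t)$. Its loss is therefore $\ell-(a-\gamma/n)\le\ell-(1-1/n)\gamma$. So $L^*\le B$ on every run, and the expected regret is at least $(1-1/n)\gamma$. ∎

## 7 Conclusions

We lowered the additive term of the bound of [WK06] for all parameters, and found its optimal logarithmic correction for fixed $\eta$ and $n\ge2k$. We also lowered the leading constant for large known budgets, and found the optimal one for $k=1$.

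The capped parameter set, its decomposition into projections, and the update that our first adversary simulates are from [WK06, WK08]. The closest later work is [NKW16], whose upper and lower bounds agree up to constant factors. The algorithms of [AL17, CDST19, BGHS26] save time or memory and do not lower the bound (1). The question of the best coefficients in bounds of this form goes back to Vovk [Vov98] in the expert setting.

Several of our tools have earlier sources. Drawing uniformly from the surviving experts is the optimal adversary in the budget game of [AWY08]. The adversary of Theorem 4 adapts the orthogonal strategy for the Euclidean ball in [ABRT08]. Shifted entropies appear in [BCNS12]. Correcting a potential by an integral along a limiting process is in the spirit of the perturbed test function method [Kus84], and the telescoping in Theorem 1 is the usual one for mirror descent.

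Some questions remain open. We did not optimize $A$ or control its dependence on $\eta$. Theorems 1 and 3 do not match when $\ln m$ is much smaller than $\ln k$. The error term of Theorem 2 depends on $n$, and we do not know the optimal leading constant for fixed $k\ge2$.
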